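\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dF}{\,dF_\rho(r)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On sharp conditions for optimal equilibrium stopping\\ under aggregation of diverse discount rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner stops a one-dimensional diffusion on behalf of a group and aggregates the members' differently discounted payoffs through an attitude function $\phi$. For the Put payoff with strike $K$, Deng, Yu and Zhang proved that the smallest mild equilibrium is optimal under three sufficient conditions: a nonnegative drift, monotonicity and boundary requirements on the coefficients, and a condition on $\phi$. We determine exactly when each of them can be dropped. Let $\phi\in C^2$ with $\phi'>0$, and put $A(x)=-x\phi''(x)/\phi'(x)$. An optimal equilibrium exists for every diffusion with nonnegative drift below the strike and every distribution of positive discount rates if and only if, on $(0,K)$, $A\le1$ and $\max(A,0)$ is nondecreasing. The smallest equilibrium is then optimal. For models satisfying an integral inequality, which is implied by the earlier requirements on the coefficients, the exact condition is $A\le1$. With arbitrary drifts it is $A=0$. Finally, for a fixed geometric Brownian motion, an optimal equilibrium exists for all bounded continuous nonnegative payoffs and all distributions of positive rates if and only if $\phi$ is affine.

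\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 60G40, 60J60, 91B14, 91A15

\smallskip
\noindent\textbf{Keywords}: Diverse discount rates, attitude function, time inconsistency, mild equilibrium, optimal equilibrium, relative ambiguity aversion
\end{abstract}

\section{Introduction}

A group that has to decide when to abandon a long-term project seldom agrees on how the future should be discounted. The survey of \citet{Weitzman} shows how wide the disagreement is even among economists. A planner who gives weight to the rate of every member will in general lose time consistency; see \citet{JY}. To describe such a planner, \citet{DYZ} adapted the smooth ambiguity preference of \citet{KMM} and evaluated a stopping time $\tau$ by
\begin{equation}\label{eq:criterion}
\int_0^\infty\phi\Big(\E^x\big[e^{-r\tau}g(X_\tau)\big]\Big)\dF .
\end{equation}
In this criterion $X$ is a diffusion, $g$ is a payoff, $F_\rho$ is the distribution of the discount rate $\rho$ in the group, and $\phi$ expresses the planner's attitude towards unequal outcomes.

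Consistent planning in the sense of \citet{Strotz} has two stages. One first finds the policies that no future self overturns, and then selects the best of them. For stopping problems, the first stage leads to the mild equilibria of \citet{HN}. For the second, \citet{HZ} called an equilibrium optimal if its value dominates that of every other equilibrium at every state. They proved that, under decreasing impatience, the smallest equilibrium is optimal. This was extended to several dimensions by \citet{HW}, and related to weak and strong equilibria by \citet{BZZ,BWZ}. When $\phi$ is affine, \eqref{eq:criterion} is the weighted discounting of \citet{EWZ}, and this theory applies. Much less is known about nonlinear criteria. \citet{HY} treat a Put under $\alpha$-maxmin ambiguity. \citet{CGLL} use the aggregation in \eqref{eq:criterion} for a singular dividend problem, where the question is whether a barrier equilibrium exists at all.

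The closest result, and to our knowledge the most general one on optimal equilibria for \eqref{eq:criterion} with nonlinear $\phi$, is the main theorem of \citet[Section 4]{DYZ}. It concerns $g(x)=(K-x)^+$ and $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$, and it has three hypotheses:
\begin{description}
\item[C-(i)] $\mu\ge0$;
\item[C-(ii)] $(\mu+\sqrt{\mu^2+2r\sigma^2})/\sigma^2$ has a negative derivative in $x$, and one growth condition and two integral conditions hold at infinity;
\item[C-(iii)] $\phi$ is $C^1$ and strictly increasing, and $x\phi'(x)$ is nondecreasing.
\end{description}
The conclusion is that $[0,a]$ is an equilibrium precisely when $a$ is at least a threshold independent of $\phi$, and that the smallest such interval is optimal. Examples with the capped function $\min(x,\alpha)$ show there that optimality can fail. The necessity of the hypotheses is not determined, and other payoffs are left open.

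This paper makes three contributions. Firstly, we remove C-(ii) altogether for a large class of attitudes (Theorem \ref{thm:main}). For smooth $\phi$ the class is described by the relative aversion $A(x)=-x\phi''(x)/\phi'(x)$: on $(0,K)$ we need $A\le1$, and $A^+=\max(A,0)$ must be nondecreasing. It contains the logarithm, the positive powers and all convex attitudes. The process may be any regular diffusion that is a submartingale below the strike. For the other attitudes satisfying C-(iii), we replace C-(ii) by a single integral inequality (U). This recovers the theorem of \citet{DYZ}. The inequality cannot be weakened when the rates lie in a compact subset of $(0,\infty)$ and discount factors vanish at infinite distance (Proposition \ref{prop:U}).

Secondly, we prove that the conditions on the attitude are necessary when $\phi\in C^2$ and $\phi'>0$ (Theorem \ref{thm:sharp}). For the Put payoff, Lipschitz coefficients and positive rates, the outcome is as follows.
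\begin{center}
\begin{tabular}{ll}
\hline
An optimal equilibrium exists in every model with & if and only if, on $(0,K)$,\\
\hline
$\mu\ge0$ on $(0,K)$ and (U) & $A\le1$\\
$\mu\ge0$ on $(0,K)$ & $A\le1$ and $A^+$ is nondecreasing\\
arbitrary $\mu$ & $A=0$\\
\hline
\end{tabular}
\end{center}

Thirdly, we show that no nonlinear attitude of this regularity admits an extension to general payoffs (Theorem \ref{thm:payoff}). For one fixed geometric Brownian motion and every non-affine $\phi$, there are a continuous compactly supported payoff and two discount rates for which no optimal equilibrium exists.

The proof in \citet{DYZ} shows that the value decreases as the barrier rises. Without C-(ii) this monotonicity is not available, so we compare two barriers directly. The main step, Lemma \ref{lem:scaling}, uses the equilibrium inequality at a suitably chosen state between them.

Section \ref{sec:model} sets up the problem. Section \ref{sec:char} describes the equilibria for the Put payoff. Section \ref{sec:suff} proves that the smallest one is optimal under our conditions, and Section \ref{sec:nec} proves the converse statements.

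\section{Problem Formulation}\label{sec:model}

Let $I$ be $(0,\infty)$ or $[0,\infty)$, and let $X$ be a regular diffusion on $I$. That is, $X$ is a continuous strong Markov process with infinite lifetime, and $\PP^x(T_y<\infty)>0$ for $x>0$ and $y\in I$, where $T_y=\inf\{t\ge0:X_t=y\}$. We call $X$ \emph{standard} if $I=(0,\infty)$ and
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,
\]
where $\mu,\sigma$ are Lipschitz on $[0,\infty)$, $\sigma>0$ on $(0,\infty)$ and $\sigma(0)=0\le\mu(0)$.

Throughout, $\rho\ge0$ and $\PP(\rho>0)>0$. No moment of $\rho$ is required. The payoff $g$ is bounded, continuous and nonnegative. An \emph{attitude function} is a function $\phi\in C^1(0,\infty)$ with $\phi'>0$, and we set $\phi(0)=\phi(0+)\in[-\infty,\infty)$. For a relatively closed set $R\subseteq I$, let $\tau_R=\inf\{t\ge0:X_t\in R\}$ and
\[
u_r(x,R)=\E^x\big[e^{-r\tau_R}g(X_{\tau_R});\,\tau_R<\infty\big],\qquad
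J(x,R)=\int\phi\big(u_r(x,R)\big)\dF .
\]
The integrand is bounded above, so $J$ is well defined in $[-\infty,\infty)$.

\begin{definition}
A closed set $R$ is an \emph{equilibrium} if $J(x,R)\ge\phi(g(x))$ for all $x\in I$. An equilibrium $R^*$ is \emph{optimal} if $J(\cdot,R^*)\ge J(\cdot,R)$ on $I$ for every equilibrium $R$.
\end{definition}

These are the mild and optimal equilibria of \citet{DYZ}. They allow Borel sets, but in their setting a set and its closure induce the same stopping time; see also \citet[Lemmas 4.1 and 4.2]{HZ}. Since $J(x,R^*)=\phi(g(x))$ on $R^*$, we have
\begin{equation}\label{eq:strict}
R^*\text{ optimal},\quad S\text{ an equilibrium},\quad J(x,S)>\phi(g(x))\quad\Longrightarrow\quad x\notin R^*.
\end{equation}

For affine attitudes we shall quote the following case of \citet[Theorem 4.1]{HZ}.

\begin{theorem}[Huang and Zhou]\label{thm:HZ}
Let $X$ be a continuous strong Markov process on an interval that immediately visits both sides of every starting point, and let $g\ge0$ be bounded and continuous. Let $\delta:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $\delta(0)=1$, $\delta(\infty)=0$ and $\delta(s)\delta(t)\le\delta(s+t)$. Then the criterion $\E^x[\delta(\tau)g(X_\tau)]$ has an optimal equilibrium.
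\end{theorem}

If $\rho>0$ a.s., then $\delta(t)=\int e^{-rt}\dF$ has these properties, the last one by Chebyshev's association inequality. So an optimal equilibrium exists whenever $X$ is standard, $\rho>0$ a.s., and $\phi$ is affine on $(0,\sup g]$.

\section{Characterization of Equilibria for the Put Payoff}\label{sec:char}

In this section and the next, $g(x)=(K-x)^+$ with $K>0$, and we assume the following condition.
\begin{description}
\item[(D)] $\E^x[X_{T_p\wedge T_q}]\ge x$ whenever $0<p<x<q\le K$.
\end{description}
If $0\in I$, the inequality extends to $p=0$ by continuity of paths. Condition (D) says that the scale function is concave on $(0,K]$. For a standard diffusion it means that $\mu\ge0$ on $(0,K)$.

For each $r\ge0$ there is a positive, continuous, nonincreasing function $\varphi_r$ on $I$ such that
\[
\E^x\big[e^{-rT_a};\,T_a<\infty\big]=\varphi_r(x)/\varphi_r(a),\qquad a\le x;
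\]
see \citet[Part I, Chapter II]{BS}. We write $[0,a]$ for $I\cap[0,a]$. For $x\ge a$ we abbreviate
\[
u_r(x,a)=u_r(x,[0,a])=g(a)\frac{\varphi_r(x)}{\varphi_r(a)},\qquad \Lambda(x,a)=J(x,[0,a]).
\]
The first lemma is classical.

\begin{lemma}\label{lem:convex}
The function $\varphi_r$ is convex on $[0,K]$, and strictly convex there if $r>0$.
\end{lemma}

\begin{proof}
Let $p<x<q\le K$ and $\tau=T_p\wedge T_q$. By (D), $\PP^x(X_\tau=p)\le(q-x)/(q-p)$. Since $\varphi_r(p)\ge\varphi_r(q)$, the strong Markov property gives
\[
\varphi_r(x)=\E^x[e^{-r\tau}\varphi_r(X_\tau)]\le\E^x[\varphi_r(X_\tau)]\le\frac{q-x}{q-p}\varphi_r(p)+\frac{x-p}{q-p}\varphi_r(q).
\]
The first inequality is strict if $r>0$.
\end{proof}

Let $\cB$ be the set of $a\in[0,K]$ for which $[0,a]$ is an equilibrium. It contains $K$, because $J(\cdot,[0,K])=\phi\circ g$. The next lemma follows \citet[Lemma 4.3]{HY} and \citet[Lemma 4.1]{DYZ}. We also allow equilibria that have points above the strike.

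\begin{lemma}\label{lem:barrier}
If $R$ is an equilibrium, then $R\cap[0,K]=[0,a]$ for some $a\in\cB$, and $J(\cdot,[0,a])\ge J(\cdot,R)$.
\end{lemma}

\begin{proof}
The set $R\cap[0,K]$ is nonempty, since otherwise $J(\cdot,R)\equiv\phi(0)$. Let $a$ be its maximum, and suppose that some $x<a$ is not in $R$. Let $q$ be the first point of $R$ above $x$. If $R$ has no point below $x$, then $u_r(x,R)\le g(q)<g(x)$. Otherwise let $p$ be its last point below $x$. Then $u_r(x,R)\le\E^x[K-X_{T_p\wedge T_q}]\le g(x)$, and the first inequality is strict for $r>0$. In both cases $J(x,R)<\phi(g(x))$, a contradiction.

Thus $R\cap[0,K]=[0,a]$. From $x>a$, the policy $R$ either stops at $T_a$ or pays nothing. Hence $u_r(x,R)\le u_r(x,a)$ for all $r$. This proves the inequality, and it shows that $a\in\cB$.
\end{proof}

In particular, if an optimal equilibrium exists, then some $[0,a]$ with $a\in\cB$ is optimal. We call such an $a$ an \emph{optimal barrier}. For $a\in I$ with $a<K$, define
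\[
m_r(a)=-\frac{\varphi_r'(a+)}{\varphi_r(a)},\qquad M(a)=\int m_r(a)\dF\in[0,\infty].
\]
By Lemma \ref{lem:convex},
\begin{equation}\label{eq:tangent}
u_r(x,a)\ge g(a)\big(1-m_r(a)(x-a)\big),\qquad a<x\le K,
\end{equation}
with strict inequality for $r>0$.

\begin{proposition}\label{prop:smallest}
\begin{itemize}
\item[(a)] If $a\in\cB$ and $a<K$, then $(K-a)M(a)\le1$. If $\phi$ is convex on $(0,K]$, every $a<K$ satisfying this inequality belongs to $\cB$.
\item[(b)] The set $\cB$ has a minimum $a^*$, and $[0,a^*]$ is contained in every equilibrium.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For $a\in\cB$ and $a<x<K$,
\[
\int\frac{\phi(g(a))-\phi(u_r(x,a))}{x-a}\dF\le\frac{\phi(g(a))-\phi(g(x))}{x-a}.
\]
The integrand is nonnegative. As $x\downarrow a$, Fatou's lemma gives $\phi'(g(a))g(a)M(a)\le\phi'(g(a))$. Conversely, if $g(a)M(a)\le1$, then \eqref{eq:tangent} yields $\int u_r(x,a)\dF\ge g(x)$ for $x\ge a$, and Jensen's inequality applies.

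(b) If $a_n\in\cB$ and $a_n\downarrow a\in I$, the reverse Fatou lemma gives $\Lambda(x,a)\ge\limsup_n\Lambda(x,a_n)$ for $x>a$. So $a\in\cB$. It remains to show that $\inf\cB>0$ when $0\notin I$. In that case $T_a\uparrow\infty$ as $a\downarrow0$, so $u_r(x,a)\to0$ for $r>0$. By \eqref{eq:tangent}, $\liminf_{a\downarrow0}m_r(a)\ge1/x$ for every $x\in(0,K)$. Hence $m_r(a)\to\infty$ for $r>0$, and $M(a)\to\infty$ by Fatou's lemma. Part (a) now excludes all small $a$. The last assertion follows from Lemma \ref{lem:barrier}.
\end{proof}

We denote the value of $a^*$ for the linear attitude by $\underline a$. Thus
\[
\underline a=\min\big(\{a\in I:\ a<K,\ (K-a)M(a)\le1\}\cup\{K\}\big),
\]
and $a^*\ge\underline a$ for every attitude, with equality for convex ones. The logarithmic attitude is governed by
\begin{equation}\label{eq:H}
H(a,x):=\int\ln\frac{u_r(x,a)}{g(x)}\dF=\int_a^x\Big(\frac1{K-y}-M(y)\Big)dy,\qquad a\le x<K.
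\end{equation}
The second equality holds in $[-\infty,\infty)$ by Tonelli's theorem.

\section{Sufficient Conditions for the Optimality of the Smallest Equilibrium}\label{sec:suff}

Besides (D), we consider two conditions on the attitude and one on the model.
\begin{description}
\item[(A1)] $x\phi'(x)$ is nondecreasing on $(0,K]$.
\item[(A2)] There is $c\in[0,K]$ such that $\phi'$ is nondecreasing on $(0,c]$, while on $(c,K]$ it is nonincreasing and $\ln\phi'(x)$ is a concave function of $\ln x$.
\item[(U)] $H(\underline a,x)\ge0$ for all $x\in[\underline a,K)$.
\end{description}
The main theorem needs (A1) and \emph{either} (A2) \emph{or} (U).

\subsection{Discussion of the conditions}

\textbf{Conditions (A1) and (A2).} For $\phi\in C^2$ let $A(x)=-x\phi''(x)/\phi'(x)$. Then $(x\phi')'=(1-A)\phi'$ and $\frac{d}{dz}\ln\phi'(e^z)=-A(e^z)$. Therefore
\begin{equation}\label{eq:A}
\text{(A1)}\iff A\le1\text{ on }(0,K),\qquad
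\text{(A2)}\iff A^+\text{ is nondecreasing on }(0,K).
\end{equation}
For the second equivalence take $c=\sup\{x\in(0,K):A(x)\le0\}$, with $\sup\emptyset=0$. For concave $\phi$, (A2) is nondecreasing relative risk aversion in the sense of \citet{Pratt}. It also allows attitudes that are first convex and then concave.

Both conditions hold for every convex attitude, for $\ln(x+\beta)$ and $(x+\beta)^p$ with $\beta\ge0$ and $p>0$, and for $-e^{-px}$ with $0<p\le1/K$. The attitude $x+\ln x$ has $A(x)=1/(1+x)$. It satisfies (A1) but not (A2).

\medskip
\noindent\textbf{Conditions (D) and (U).} Condition (D) restricts neither the volatility nor the dynamics above $K$. For instance, it allows a mean-reverting drift $\kappa(\theta-x)$ with $\kappa>0$ and $\theta\ge K$, which violates C-(i). Condition (U) says that $[0,\underline a]$ is an equilibrium for $\phi=\ln$. Under the hypotheses of \citet{DYZ}, their Proposition 4.2 shows that each $m_r$ is nonincreasing. Then $(K-y)M(y)\le1$ on $[\underline a,K)$, and therefore
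\begin{equation}\label{eq:DYZ}
H(a,x)\ge0\qquad\text{for all }\underline a\le a\le x<K.
\end{equation}
In particular, (U) holds.

\subsection{Main results}

Let $a<b<K$ be points of $I$. The comparison of these two barriers rests on the property
\begin{equation}\label{eq:scaled}
\int\phi\big(\delta\,u_r(b,a)\big)\dF\ge\phi\big(\delta\,g(b)\big)\qquad\text{for every }\delta\in(0,1].
\end{equation}
For $\delta=1$ this is the equilibrium inequality at $b$. The property asks that the inequality survive when all payoffs are multiplied by a common factor. We first show that this is enough, although the actual discount factors depend on $r$. The single crossing argument below takes the place of the correlation inequality used by \citet{DYZ}.

\begin{lemma}\label{lem:compare}
Assume (A1), and let $a<b<K$.
\begin{itemize}
\item[(a)] If \eqref{eq:scaled} holds, then $\Lambda(x,a)\ge\Lambda(x,b)$ for all $x\ge b$.
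\item[(b)] If $H(a,b)\ge0$, then \eqref{eq:scaled} holds.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\gamma=g(b)$, $U_r=u_r(b,a)$ and $\delta_r=\varphi_r(x)/\varphi_r(b)\in(0,1]$. Then $u_r(x,a)=\delta_rU_r$ and $u_r(x,b)=\delta_r\gamma$. Both $U_r$ and $\delta_r$ are continuous and nonincreasing in $r\ge0$. Moreover $U_r\to0$ as $r\to\infty$, and $U_0\ge\gamma$ by \eqref{eq:scaled}. Choose $r_0$ with $U_{r_0}=\gamma$ and set $\delta=\delta_{r_0}$. Then $(\delta_r-\delta)(U_r-\gamma)\ge0$ for all $r$. By (A1), the function
\[
t\longmapsto\phi(tU_r)-\phi(t\gamma)=\int_\gamma^{U_r}ts\,\phi'(ts)\,\frac{ds}{s},\qquad t\in(0,1],
\]
is nondecreasing if $U_r\ge\gamma$ and nonincreasing if $U_r\le\gamma$. Consequently
\[
\phi(\delta_rU_r)\ge\phi(\delta_r\gamma)+\big[\phi(\delta U_r)-\phi(\delta\gamma)\big]\qquad\text{for all }r.
\]
The bracket is bounded above and has a nonnegative integral by \eqref{eq:scaled}. Integration in $r$ gives the claim.

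(b) By (A1), $z\mapsto\phi(e^z)$ is convex and increasing on $(-\infty,\ln K]$. Jensen's inequality gives $\int\phi(\delta U_r)\dF\ge\phi(\delta\gamma e^{H(a,b)})\ge\phi(\delta\gamma)$.
\end{proof}

The next lemma obtains \eqref{eq:scaled} with no information on $H$. We bound one utility from below by a multiple of another, a device familiar from the diffidence theorem of \citet{GK}. What has to be found is the state in $[a,b]$ whose equilibrium inequality supplies the second utility.

\begin{lemma}\label{lem:scaling}
Assume (A2). If $a\in\cB$ and $a<b<K$, then \eqref{eq:scaled} holds.
\end{lemma}

\begin{proof}
Put $v=g(a)$, $\gamma=g(b)\in(0,v)$ and $U_r=u_r(b,a)\in(0,v]$. For $\lambda\in[0,1]$ and $s\in(0,v]$ define
\[
w_\lambda(s)=(1-\lambda)v+\lambda s,\qquad\Phi_\lambda(s)=\int_\gamma^s\phi'(w_\lambda(t))\,dt.
\]

\textit{Step 1.} We claim that
\begin{equation}\label{eq:Phi}
\int\Phi_\lambda(U_r)\dF\ge0\qquad\text{for all }\lambda\in[0,1].
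\end{equation}
Let $\lambda>0$ and $y=(1-\lambda)a+\lambda b$. Then $g(y)=w_\lambda(\gamma)$, and $u_r(y,a)\le w_\lambda(U_r)$ by Lemma \ref{lem:convex}. Hence
\[
\lambda\int\Phi_\lambda(U_r)\dF=\int\phi(w_\lambda(U_r))\dF-\phi(w_\lambda(\gamma))\ge\Lambda(y,a)-\phi(g(y))\ge0 .
\]
The case $\lambda=0$ follows by bounded convergence.

\textit{Step 2.} Fix $\delta\in(0,1]$ and let $Q_\lambda(s)=\phi'(\delta s)/\phi'(w_\lambda(s))$. It suffices to find $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:cross}
Q_\lambda\le Q_\lambda(\gamma)\ \text{ on }(0,\gamma],\qquad Q_\lambda\ge Q_\lambda(\gamma)\ \text{ on }[\gamma,v].
\end{equation}
Indeed, we then have, for all $s\in(0,v]$,
\[
\phi(\delta s)-\phi(\delta\gamma)=\delta\int_\gamma^sQ_\lambda(t)\phi'(w_\lambda(t))\,dt\ge\delta\,Q_\lambda(\gamma)\,\Phi_\lambda(s),
\]
and \eqref{eq:scaled} follows from \eqref{eq:Phi}.

\textit{Step 3.} Since $\delta s\le s\le w_\lambda(s)$, the interval $(0,v]$ is the union of three consecutive, possibly empty, intervals
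\[
I_1=\{s:w_\lambda(s)\le c\},\qquad I_2=\{s:\delta s\le c\le w_\lambda(s)\},\qquad I_3=\{s:\delta s\ge c\}.
\]
By (A2), $Q_\lambda\le1$ on $I_1$, $Q_\lambda$ is nondecreasing on $I_2$, and $Q_\lambda\ge1$ on $I_3$. The concavity in (A2) shows in addition that $Q_1$ is nondecreasing on $I_3$.

\textit{Case 1: $\gamma\ge c$ and $\phi'(\delta\gamma)\ge\phi'(\gamma)$.} Take $\lambda=1$. Then $Q_1$ is nondecreasing on $I_2\cup I_3$, which contains $\gamma$, and $Q_1\le1\le Q_1(\gamma)$ on $I_1$. So \eqref{eq:cross} holds.

Case 1 applies whenever $\delta\gamma\ge c$. Outside Case 1 we therefore have $\delta\gamma<c$. We also have $\phi'(\gamma\vee c)\ge\phi'(\delta\gamma)$: this follows from (A2) if $\gamma<c$, and from the failure of Case 1 if $\gamma\ge c$.

\textit{Case 2: Case 1 fails and $\phi'(v)\ge\phi'(\delta\gamma)$.} Take $\lambda=0$, so that $Q_0(s)=\phi'(\delta s)/\phi'(v)$. For $s\le\gamma$ we have $\phi'(\delta s)\le\phi'(\delta\gamma)$, because $\delta\gamma<c$. For $s\in[\gamma,v]$ we have $\delta s\in[\delta\gamma,v]$. As $\phi'$ first rises and then falls, $\phi'(\delta s)\ge\min\{\phi'(\delta\gamma),\phi'(v)\}=\phi'(\delta\gamma)$. So \eqref{eq:cross} holds.

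\textit{Case 3: Case 1 fails and $\phi'(v)<\phi'(\delta\gamma)$.} Then $v>c$, and by continuity there is $w\in[\gamma\vee c,v]$ with $\phi'(w)=\phi'(\delta\gamma)$. Choose $\lambda$ with $w_\lambda(\gamma)=w$. Then $\gamma\in I_2$ and $Q_\lambda(\gamma)=1$. The behavior of $Q_\lambda$ on $I_1$, $I_2$ and $I_3$ gives \eqref{eq:cross}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g(x)=(K-x)^+$, let $X$ be a regular diffusion satisfying (D), and let $\phi$ satisfy (A1).
\begin{itemize}
\item[(a)] If (A2) holds, the smallest equilibrium $[0,a^*]$ is optimal.
\item[(b)] If (U) holds, then $a^*=\underline a$ and $[0,a^*]$ is optimal.
\item[(c)] If $0<a^*<K$ and $M$ is continuous at $a^*$, then $(K-a^*)M(a^*)=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (U), Lemma \ref{lem:compare}(b) with $\delta=1$ shows that $\underline a\in\cB$. Since $a^*\ge\underline a$, we get $a^*=\underline a$.

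To prove optimality in (a) and (b), it suffices by Lemma \ref{lem:barrier} to compare $[0,a^*]$ with $[0,b]$ for $a^*<b\le K$. If $b=K$ or $x\le b$, then $J(x,[0,b])=\phi(g(x))\le J(x,[0,a^*])$. Let $b<K$ and $x>b$. Property \eqref{eq:scaled} holds with $a=a^*$, by Lemma \ref{lem:scaling} under (A2) and by Lemma \ref{lem:compare}(b) under (U). Lemma \ref{lem:compare}(a) then gives $\Lambda(x,a^*)\ge\Lambda(x,b)$.

For (c), Proposition \ref{prop:smallest} gives $(K-a^*)M(a^*)\le1$. Suppose the inequality is strict. By \eqref{eq:H} there is $a\in(0,a^*)$ with $H(a,y)\ge0$ for $y\in[a,a^*]$. Lemma \ref{lem:compare} gives $\Lambda(y,a)\ge\phi(g(y))$ for these $y$, and $\Lambda(x,a)\ge\Lambda(x,a^*)\ge\phi(g(x))$ for $x\ge a^*$. So $a\in\cB$, contrary to the minimality of $a^*$.
\end{proof}

\begin{remark}
Under C-(i) to C-(iii), inequality \eqref{eq:DYZ} and Lemma \ref{lem:compare}(b) give $\cB=[\underline a,K]$. Together with Theorem \ref{thm:main}(b), this is the theorem of \citet{DYZ}. The equation in (c) is the one that defines their threshold.
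\end{remark}

\begin{remark}
Since no smoothness of $X$ is assumed, other payoffs are covered by a change of variable. Let $g$ be continuous on $[0,\infty)$, strictly decreasing on $[0,K]$ and zero on $[K,\infty)$. The map $\zeta(x)=g(0)-g(x)+(x-K)^+$ is an increasing homeomorphism of $I$, and $g=(g(0)-\zeta)^+$. So Theorem \ref{thm:main} applies to the regular diffusion $\zeta(X)$ with strike $g(0)$. Condition (D) becomes $\E^x[g(X_{T_p\wedge T_q})]\le g(x)$ for $0<p<x<q\le K$.
\end{remark}

For a given model, (U) is the exact replacement for C-(ii) in the following sense.

\begin{proposition}\label{prop:U}
Let $g(x)=(K-x)^+$ and assume (D). Suppose that $\rho$ takes values in $[r_1,r_2]\subset(0,\infty)$ and that $\varphi_{r_1}(x)\to0$ as $x\to\infty$. Then an optimal equilibrium exists for every attitude satisfying (A1) if and only if (U) holds.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}(b). Suppose that (U) fails. Then $\underline a<K$, and for $\underline a\le x\le K$ and $r\le r_2$ we have $u_r(x,\underline a)\ge\beta:=u_{r_2}(K,\underline a)>0$. Hence $H(\underline a,\cdot)$ is continuous on $[\underline a,K)$ and tends to $+\infty$ at $K$. It attains a negative minimum at some $b$. For $x\in[b,K)$ we have $H(b,x)=H(\underline a,x)-H(\underline a,b)\ge0$. By Lemma \ref{lem:compare}(b), $b\in\cB$ for every attitude satisfying (A1).

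Let $\phi(s)=s$ for $s\ge\beta$ and $\phi(s)=\beta+\beta\ln(s/\beta)$ for $s\le\beta$. Then $s\phi'(s)=s\vee\beta$, so (A1) holds. By the strict form of \eqref{eq:tangent},
\[
\Lambda(x,\underline a)=\int u_r(x,\underline a)\dF>g(x)\ge\phi(g(x)),\qquad\underline a<x\le K.
\]
Thus $a^*=\underline a$, and by \eqref{eq:strict} no other barrier can be optimal. For large $x$, however, $u_r(x,\underline a)$ and $u_r(x,b)$ are below $\beta$ for all $r\in[r_1,r_2]$. Then $\Lambda(x,\underline a)-\Lambda(x,b)=\beta H(\underline a,b)<0$. So there is no optimal equilibrium.
\end{proof}

\section{Necessity of the Conditions on the Attitude Function}\label{sec:nec}

In this section the attitude function is $C^2$. A \emph{model} is a standard diffusion together with a distribution of $\rho$ on $(0,\infty)$. We shall use the geometric Brownian motion
\begin{equation}\label{eq:GBM}
dX_t=X_t\,dt+\sqrt2\,X_t\,dW_t ,
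\end{equation}
for which $\varphi_r(x)=x^{-\sqrt r}$. It satisfies C-(i) and C-(ii); see Example-1 in \citet[Section 4]{DYZ}.

\begin{theorem}\label{thm:sharp}
Let $g(x)=(K-x)^+$, and let $\phi\in C^2(0,\infty)$ with $\phi'>0$.
\begin{itemize}
\item[(a)] Every model satisfying (D) and (U) has an optimal equilibrium if and only if $A\le1$ on $(0,K)$.
\item[(b)] Every model satisfying (D) has an optimal equilibrium if and only if, on $(0,K)$, $A\le1$ and $A^+$ is nondecreasing.
\item[(c)] Every model has an optimal equilibrium if and only if $A=0$ on $(0,K)$.
\end{itemize}
Whenever one of these conditions fails, there is a counterexample with two equally likely rates. In (a) its diffusion can be taken to be \eqref{eq:GBM}.
\end{theorem}

\begin{theorem}\label{thm:payoff}
Let $X$ be given by \eqref{eq:GBM}, and let $\phi\in C^2(0,\infty)$ with $\phi'>0$. An optimal equilibrium exists for every bounded continuous $g\ge0$ and every distribution of $\rho$ on $(0,\infty)$ if and only if $\phi$ is affine. For non-affine $\phi$ there is a counterexample with a compactly supported payoff and two equally likely rates.
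\end{theorem}

All the ``if'' statements follow from Theorem \ref{thm:main}, \eqref{eq:A} and Theorem \ref{thm:HZ}. It remains to construct the counterexamples. We write $\Gamma$ for certainty equivalents, so that $\Gamma(x,R)=\phi^{-1}(J(x,R))$ and $\Gamma(x,a)=\phi^{-1}(\Lambda(x,a))$.

\subsection{Geometric Brownian motion}

\begin{proof}[Proof of necessity in Theorem \ref{thm:sharp}(a)]
Let $A(v)>1$ for some $v\in(0,K)$, and put $\theta=(K-v)/v$. Take \eqref{eq:GBM} and let $\sqrt\rho=\theta\pm\epsilon$ with equal probabilities. Then $M(a)=\theta/a$ and $\underline a=K-v$, and (D) and (U) hold. The two members receive $u_\pm=(K-a)(a/x)^{\theta\pm\epsilon}$.

The derivative $\partial_{xx}\Gamma(x,a)$ is jointly continuous in $(\epsilon,x,a)$ and is positive for $\epsilon=0$. Fix $\epsilon\in(0,\theta)$ so small that it is positive for $\underline a\le a\le K-v/2$ and $a\le x\le K$. For these $a$ we have $\Gamma(a,a)=g(a)$ and $\partial_x\Gamma(a,a)=-(K-a)\theta/a\ge-1$. So $\Gamma(\cdot,a)>g$ on $(a,K]$. All these barriers therefore belong to $\cB$, and by \eqref{eq:strict} only $\underline a$ can be an optimal barrier.

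For $x$ slightly above $\underline a$, the values $u_+<u_-$ at $a=\underline a$ lie in a neighborhood of $v$ on which $s\phi'(s)$ is strictly decreasing. Hence
\[
\partial_a\Lambda(x,\underline a)=\frac{\epsilon}{2\underline a}\big(u_+\phi'(u_+)-u_-\phi'(u_-)\big)>0,
\]
and $\underline a$ is not optimal either.
\end{proof}

\subsection{Diffusions without drift}

The next construction uses a process that spends almost all of its time below the strike near two points $a_0<a_1$. At $a_1$ the planner slightly prefers to wait for $a_0$. Seen from a distant state, the payoffs are scaled down to a level at which $A$ is larger, and the preference is reversed.

\begin{proof}[Proof of necessity in Theorem \ref{thm:sharp}(b)]
In view of (a), we may assume that $A^+$ is not nondecreasing. Choose $0<w<v<K$ and $\beta>0$ with
\[
A^+(v)<32v\beta<A(w).
\]
Let $\rho$ equal $1$ or $3$ with equal probabilities. For small $\epsilon>0$ put $a_1=K-v$, $a_0=a_1-\epsilon$, $L=K+v$ and $x_0=L-2w\in(a_1,L)$.

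\textit{Step 1: a piecewise linear limit.} Let $\nu$ be the measure with mass $1/v$ at $a_0$ and mass $\kappa>0$ at $a_1$. For $r\in\{1,3\}$ let $f_r$ be the unique solution of
\begin{equation}\label{eq:volterra}
f_r(x)=L-x+r\int_{(x,L)}(z-x)f_r(z)\,\nu(dz),\qquad0<x\le L.
\end{equation}
It is piecewise linear, with kinks at $a_0$ and $a_1$. Define $\bar u_r$, $\bar m_r$, $\bar\Lambda$ and $\bar\Gamma$ by using $f_r$ in place of $\varphi_r$. On $(a_0,a_1)$ the function $\bar u_r(\cdot,a_0)$ has slope $-s_r$, where
\[
s_r=\frac{(v+\epsilon)(1+2vr\kappa)}{2v+\epsilon(1+2vr\kappa)}.
\]
At $\epsilon=0$ and $\kappa=1/(4v)$ we have $s_1=3/4$ and $s_3=5/4$. By the implicit function theorem we can choose $\kappa=\kappa(\epsilon)\to1/(4v)$ so that
\[
\tfrac12\sum_r(1-s_r)=\beta\epsilon,\qquad\tfrac12\sum_r(1-s_r)^2=\tfrac1{16}+o(1)\quad\text{as }\epsilon\downarrow0.
\]
We claim that, for small $\epsilon$,
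\begin{equation}\label{eq:limit}
\bar\Gamma(\cdot,a_0)>g\ \text{ on }(a_0,K],\qquad\bar\Lambda(x_0,a_0)<\bar\Lambda(x_0,a_1).
\end{equation}

For $x=a_0+t$ with $0<t\le\epsilon$ we have $\bar u_r(x,a_0)-g(x)=(1-s_r)t$. Taylor's formula gives, uniformly in $t$,
\[
\bar\Lambda(x,a_0)-\phi(g(x))=\phi'(g(x))\Big[\beta\epsilon t-\Big(\frac{A(v)}{32v}+o(1)\Big)t^2\Big]>0 .
\]
For $x=a_1+t$ with $0\le t\le v$ we have $\bar u_r(x,a_0)-g(x)=(1-s_r)\epsilon+(\frac12+O(\epsilon))t$. This is positive for both rates if $t\ge\epsilon$. For $0<t<\epsilon$, the difference $\bar\Lambda(x,a_0)-\phi(g(x))$ has derivative $\phi'(v)(\frac12+o(1))>0$, so it stays positive. This proves the first inequality in \eqref{eq:limit}.

For the second, note that $\bar u_r(x_0,a_1)=w$ and $\bar u_r(x_0,a_0)=w+\frac wv(1-s_r)\epsilon$. Hence
\[
\bar\Lambda(x_0,a_0)-\bar\Lambda(x_0,a_1)=\frac wv\,\phi'(w)\,\epsilon^2\Big[\beta-\frac{A(w)}{32v}+o(1)\Big]<0.
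\]
Fix such an $\epsilon$. The mass at $a_0$ gives $-f_r'(a_0-)>f_r(a_0)/v$, so the linear piece of $f_r$ to the left of $a_0$, if prolonged, vanishes before $K$. The piece to the right of $a_1$ vanishes at $L>K$. Thus, for both rates,
\begin{equation}\label{eq:mbar}
(K-a)\bar m_r(a)>1\ \text{ for }a<a_0,\qquad(K-a)\bar m_r(a)<1\ \text{ for }a_1<a<K.
\end{equation}

\textit{Step 2: smooth coefficients.} Choose smooth functions $k_n>0$ on $(0,\infty)$ with $k_n(x)=x^{-2}$ near $0$, $k_n=n$ on $[L,\infty)$, and $k_n(x)dx\to\nu$ weakly on $[a_0/2,L]$. The diffusion with $\mu=0$ and $\sigma=\sqrt{2/k_n}$ is standard and satisfies (D). Its function $\varphi_r^n$ solves $\varphi''=rk_n\varphi$ and is a multiple of $e^{-\sqrt{rn}\,x}$ on $[L,\infty)$. Normalized to have slope $-1$ at $L$, it satisfies
\[
\varphi_r^n(x)=(rn)^{-1/2}+L-x+r\int_x^L(z-x)\varphi_r^n(z)k_n(z)\,dz,\qquad x\le L.
\]
By Gronwall's inequality these functions are uniformly bounded on $[a_0/2,L]$, and hence uniformly Lipschitz there. Every limit point solves \eqref{eq:volterra}. So $\varphi_r^n\to f_r$ uniformly on $[a_0/2,L]$. By convexity, the derivatives converge locally uniformly on $(a_0/2,L)\setminus\{a_0,a_1\}$.

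We claim that, for each sufficiently small $\eta>0$, the $n$-th model has the following properties for all large $n$:
\begin{enumerate}
\item[(i)] $\cB$ contains no $a\le a_0-\eta$;
\item[(ii)] $a_1+\eta\in\cB$;
\item[(iii)] $\Gamma_n(\cdot,a_0+\eta)>g$ on $(a_0+\eta,K]$, and in particular $a_0+\eta\in\cB$.
\end{enumerate}
By \eqref{eq:mbar}, for large $n$ we have $a+1/m_r^n(a)<K$ at $a=a_0-\eta$. The left side is the zero of the tangent to $\varphi_r^n$ at $a$, so it is nondecreasing in $a$. Hence $(K-a)m_r^n(a)>1$ for all $a\le a_0-\eta$, and Proposition \ref{prop:smallest}(a) gives (i). Property (ii) follows from \eqref{eq:mbar} and \eqref{eq:tangent}, which give $u_r^n(\cdot,a_1+\eta)\ge g$ for both rates.

For (iii), observe that $\partial_x\bar\Gamma(x,a)$ is continuous on $\{a_0\le a\le x<a_1\}$ and equals $-1+\beta\epsilon$ at $(a_0,a_0)$. Fix $\theta\in(0,\epsilon)$ such that $\partial_x\bar\Gamma>-1$ for $a_0\le a\le x\le a_0+\theta$. By \eqref{eq:limit}, for small $\eta<\theta$ we also have $\bar\Gamma(\cdot,a_0+\eta)>g$ on $[a_0+\theta,K]$. For large $n$, the function $\Gamma_n(\cdot,a_0+\eta)$ inherits the first inequality on $[a_0+\eta,a_0+\theta]$ and the second on $[a_0+\theta,K]$. It equals $g$ at $a_0+\eta$, so (iii) follows.

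\textit{Step 3: conclusion.} Suppose that the $n$-th model has an optimal barrier $b_n$ for every $n$. By (i), (iii) and \eqref{eq:strict}, $b_n\to a_0$. By (ii), $\Lambda_n(x_0,b_n)\ge\Lambda_n(x_0,a_1+\eta)$ for small $\eta$ and large $n$. Letting $n\to\infty$ and then $\eta\downarrow0$ contradicts \eqref{eq:limit}.
\end{proof}

\begin{remark}
Under C-(i) to C-(iii) the optimal barrier is the same for all attitudes. This invariance is lost in Theorem \ref{thm:main}(a). Apply the construction above to $\phi(x)=x+\ln x$, which satisfies (A1). By Theorem \ref{thm:main}(b), the resulting model violates (U). The linear and the logarithmic planner both have an optimal equilibrium in this model. The first stops at $\underline a$. The second stops at a strictly higher barrier, because $[0,\underline a]$ is not an equilibrium for $\phi=\ln$.
\end{remark}

\subsection{General payoffs and general drifts}

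The last two counterexamples use bounded continuation intervals, and both come from one expansion. Let $Z$ have generator $k^{-1}\partial_{zz}$ on $[p,q]$, where $k$ is smooth and positive. Let $\ell>0$ solve $\ell''=k\ell$, so that $e^{-t}\ell(Z_t)$ is a martingale until $Z$ leaves $(p,q)$. Fix $p<y<x<q$, and put $\tau=T_p\wedge T_q$ and $\tau'=T_y\wedge T_q$. Define
\begin{gather*}
\alpha(z)=-\frac{\phi''(\ell(z))}{\phi'(\ell(z))},\qquad\pi(z)=\E^z[e^{-\tau'};Z_{\tau'}=y],\\
B_1=\E^y[\tau e^{-\tau}\ell(Z_\tau)],\qquad B_2=\E^x[\tau'e^{-\tau'}\ell(Z_{\tau'})],\qquad B_3=\E^x[\tau'e^{-\tau'};Z_{\tau'}=y],\\
\Delta=B_3-\alpha(x)\pi(x)B_2+\tfrac12\pi(x)B_1\big(\alpha(y)-\pi(x)\alpha(x)\big).
\end{gather*}
By the martingale property and Fubini's theorem,
\begin{equation}\label{eq:occupation}
B_1=\E^y\!\int_0^\tau\! e^{-s}\ell(Z_s)ds,\quad B_2=\E^x\!\int_0^{\tau'}\! e^{-s}\ell(Z_s)ds,\quad B_3=\E^x\!\int_0^{\tau'}\! e^{-s}\pi(Z_s)ds.
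\end{equation}

\begin{lemma}\label{lem:three}
Suppose that $\Delta<0$, and let $\rho=1\pm\epsilon$ with equal probabilities. Put $S=\{p,q\}$ and $R=\{p,y,q\}$. For every small $\epsilon>0$ there is $\gamma=\ell(y)+O(\epsilon^2)$ such that, for the process $Z$ and any payoff $G$ with $G(p)=\ell(p)$, $G(y)=\gamma$ and $G(q)=\ell(q)$,
\begin{equation}\label{eq:reversal}
\Gamma(y,S)>G(y)\qquad\text{and}\qquad J(x,R)>J(x,S).
\end{equation}
\end{lemma}

\begin{proof}
We index the two rates by $\pm$. First take $\gamma=\Gamma(y,S)$, and put $\xi_\pm=u_\pm(y,S)-\gamma$. We have $u_\pm(y,S)=\ell(y)\mp B_1\epsilon+O(\epsilon^2)$. Expanding the identity $\phi(\gamma)=\frac12\sum_\pm\phi(u_\pm(y,S))$, as in \citet{Pratt}, gives $\gamma=\ell(y)+O(\epsilon^2)$ and
\[
\xi_\pm=\mp B_1\epsilon+O(\epsilon^2),\qquad\tfrac12(\xi_++\xi_-)=\tfrac12\alpha(y)B_1^2\epsilon^2+o(\epsilon^2).
\]
By the strong Markov property, $u_\pm(x,S)=w_\pm+\pi_\pm\xi_\pm$, where
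\begin{align*}
w_\pm&=u_\pm(x,R)=\ell(x)\mp B_2\epsilon+O(\epsilon^2),\\
\pi_\pm&=\E^x[e^{-(1\pm\epsilon)\tau'};Z_{\tau'}=y]=\pi(x)\mp B_3\epsilon+O(\epsilon^2).
\end{align*}
Thus $\phi'(w_\pm)\pi_\pm=\phi'(\ell(x))\big[\pi(x)\mp\epsilon(B_3-\alpha(x)\pi(x)B_2)\big]+o(\epsilon)$. Taylor's formula now gives
\begin{align*}
J(x,S)-J(x,R)&=\tfrac12\sum_\pm\Big[\phi'(w_\pm)\pi_\pm\xi_\pm+\tfrac12\phi''(\ell(x))\pi_\pm^2\xi_\pm^2\Big]+o(\epsilon^2)\\
&=\phi'(\ell(x))\,B_1\,\Delta\,\epsilon^2+o(\epsilon^2).
\end{align*}
This is negative for small $\epsilon$. It remains negative when $\gamma$ is lowered by a sufficiently small amount in $(0,\epsilon^2)$, and then both inequalities in \eqref{eq:reversal} hold.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:payoff}]
Let $\phi''(v)\ne0$. The process $Z=\ln X$ has generator $\partial_{zz}$. Take $\ell(z)=v\cosh z$ and $x=0$, so that $\alpha(0)\ne0$. We first choose $p,y,q$ with $\Delta<0$.

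\textit{Case 1: $\alpha(0)>0$.} Let $y=-1$. As $q\to\infty$ we have $\pi(0)\to e^{-1}$, $B_3\le e^{-1}$ and
\[
B_2\ge-\ell(q)\,\frac{\partial}{\partial r}\frac{\sinh\sqrt r}{\sinh((q+1)\sqrt r)}\bigg|_{r=1}
=\frac{v\cosh q\,\sinh1}{2\sinh(q+1)}\big((q+1)\coth(q+1)-\coth1\big)\to\infty .
\]
Fix $q$ with $B_3<\alpha(0)\pi(0)B_2$. Since $B_1\to0$ as $p\uparrow-1$, we get $\Delta<0$ for $p$ close to $-1$.

\textit{Case 2: $\alpha(0)<0$.} Let $p=-1$, $y=-t$ and $q=t$, with $t\downarrow0$. Then $\pi(0)\to\frac12$, and $B_2,B_3=O(t^2)$ because $\E^0[\tau']=t^2/2$. By \eqref{eq:occupation},
\[
B_1\ge v\big(1-\E^y[e^{-\tau}]\big)=v\Big(1-\frac{\cosh((1-3t)/2)}{\cosh((1+t)/2)}\Big),
\]
which is at least a positive multiple of $t$ for small $t$. So $\Delta=O(t^2)+B_1(\alpha(0)/8+o(1))<0$.

Now take $\epsilon$ and $\gamma$ from Lemma \ref{lem:three}. The functions $\Gamma(\cdot,S)$ and $\Gamma(\cdot,R)$ are positive and continuous on the real line, and they depend on the payoff only through its three prescribed values. Let $\chi$ be continuous and compactly supported, with $0\le\chi\le1$ and $\{\chi=1\}=R$. Define
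\[
G=\chi\cdot\min\{\Gamma(\cdot,S),\Gamma(\cdot,R)\}.
\]
This payoff takes the prescribed values, both $S$ and $R$ are equilibria, and $G<\Gamma(\cdot,S)$ outside $S$. By \eqref{eq:strict}, an optimal equilibrium $R^*$ must be a subset of $S$. By \eqref{eq:reversal}, it is not $S$ itself. For a proper subset of $S$,
\[
u_1(0,R^*)\le\max\{e^{p}\ell(p),e^{-q}\ell(q)\}<v=u_1(0,S),
\]
so $J(0,R^*)<J(0,S)$ provided $\epsilon$ was chosen small enough. Hence the payoff $g=G\circ\ln$ has no optimal equilibrium.
\end{proof}

For the Put we need a decreasing payoff $G$, which a change of variable will make linear.

\begin{proof}[Proof of necessity in Theorem \ref{thm:sharp}(c)]
Choose $0<v_1<v_0<K$ such that $\phi''$ has no zero in $[v_1,v_0]$. Take $p=0$ and $q=1$.

\textit{Step 1: a decreasing $\ell$ with $\Delta<0$.} Let $k=t\kappa$ with $\kappa$ smooth and positive, and let $\ell$ solve $\ell''=k\ell$ with $\ell(0)=v_0$ and $\ell(1)=v_1$. As $t\downarrow0$, $\ell$ converges in $C^1$ to $\ell_0(z)=v_0+(v_1-v_0)z$. Also $\pi\to h$ uniformly on $[y,1]$, where $h(z)=(1-z)/(1-y)$, and $\alpha\to\alpha_0:=-(\phi''/\phi')\circ\ell_0$. The expected occupation density of $Z$, started at $z'$ and stopped on leaving $(a,1)$, is $t\,\cG_a(z',z)\kappa(z)$, where
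\[
\cG_a(z',z)=\frac{(z'\wedge z-a)^+(1-z'\vee z)}{1-a}.
\]
The exit times scale with $t$. Hence \eqref{eq:occupation} gives $\Delta/t\to\int_0^1d(z)\kappa(z)\,dz$, with
\[
d(z)=\cG_y(x,z)\big(h(z)-\alpha_0(x)h(x)\ell_0(z)\big)+\tfrac12h(x)\cG_0(y,z)\ell_0(z)\big(\alpha_0(y)-h(x)\alpha_0(x)\big).
\]
We can make $d$ negative at one point. If $\alpha_0<0$, take $y=\frac12$, $z=\frac14$ and $x$ close to $1$. Then the first term vanishes and the second is negative. If $\alpha_0>0$, take $x=\frac12$ and $z\in(\frac12,1)$ with $1-z<\frac12\alpha_0(\frac12)v_1$. As $y\downarrow0$, the second term tends to zero and the first has a negative limit.

Choose $\kappa$ concentrated near this $z$, so that the integral is negative. Then fix $t$ so small that $\Delta<0$ and $\ell'<0$ on $[0,1]$.

\textit{Step 2: the payoff.} Take $\epsilon$ and $\gamma$ from Lemma \ref{lem:three}. As $\epsilon\downarrow0$, the functions $u_\pm(\cdot,S)$ on $[0,1]$ and $u_\pm(\cdot,R)$ on $[y,1]$ converge to $\ell$ in $C^1$. So we may assume that $v_1<\gamma<v_0$, and that $\Gamma(\cdot,S)$ and $\Gamma(\cdot,R)$ have continuous negative derivatives on these respective intervals. There is a smooth function $G$ on $[0,1]$ with $G'<0$, $G(0)=v_0$, $G(y)=\gamma$, $G(1)=v_1$ and
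\begin{equation}\label{eq:G}
G<\Gamma(\cdot,S)\ \text{ on }(0,1),\qquad G\le\Gamma(\cdot,R)\ \text{ on }[y,1].
\end{equation}
To see this, interpolate the prescribed values on each of $[0,y]$ and $[y,1]$ by a function $c_1+c_2e^{-Nz}$. Each piece is convex, and at interior points it tends to its terminal value as $N\to\infty$. The slopes of the two certainty equivalents lie between two negative constants, so \eqref{eq:G} holds for large $N$. Since $\gamma<\Gamma(y,S)$, the corner at $y$ can be smoothed within a short interval to the left of $y$, keeping $G'<0$ and \eqref{eq:G}.

The map $\zeta=K-G$ is an increasing diffeomorphism from $[0,1]$ onto $[p',q']:=[K-v_0,K-v_1]$. On this interval $X=\zeta(Z)$ has smooth coefficients $\mu$ and $\sigma>0$, and $g(X)=G(Z)$. Put $x'=\zeta(x)$ and
\[
S'=(0,\infty)\setminus(p',q'),\qquad R'=(0,\infty)\setminus(\zeta(y),q').
\]
However the coefficients are extended outside $[p',q']$, \eqref{eq:G} shows that $S'$ and $R'$ are equilibria and that $J(\cdot,S')>\phi\circ g$ on $(p',q')$. By \eqref{eq:reversal}, $J(x',R')>J(x',S')$, and neither number depends on the extension.

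\textit{Step 3: the extension.} Extend $b=2\mu/\sigma^2$ to a smooth function with compact support in $(0,\infty)$. This fixes the scale function. Let $\eta>0$ be small, and put $x_1=p'-\eta$ and $x_2=q'+\eta$. On $N_i=[x_i-\eta/2,x_i+\eta/2]\subset(0,K)$ define
\[
f_i(s)=g(s)+4K(s-x_i)^2/\eta^2 .
\]
Extend $\sigma$ to a smooth positive function that equals $s$ outside a compact subset of $(0,\infty)$. Choose it so small on $N_1\cup N_2$ that $\frac12\sigma^2(f_i''+bf_i')<(1-\epsilon)f_i$ on $N_i$. With $\mu=b\sigma^2/2$ we obtain a standard diffusion.

Every equilibrium contains $x_1$ and $x_2$. Indeed, suppose that a closed set $E$ omits $x_i$, and let $\vartheta>0$ be the hitting time of $E\cup\partial N_i$ from $x_i$. We have $f_i\ge g$ on $N_i$ and $f_i\ge K$ on $\partial N_i$. The strong Markov property and It\^o's formula give, for both rates,
\[
u_r(x_i,E)\le\E^{x_i}[e^{-r\vartheta}f_i(X_\vartheta)]<f_i(x_i)=g(x_i).
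\]
So $E$ is not an equilibrium.

Suppose that $R^*$ is optimal. It contains $x_1$ and $x_2$, and by \eqref{eq:strict} it is disjoint from $(p',q')$. Therefore
\[
u_r(p',R^*)\le g(p')+\eta,\qquad u_r(q',R^*)\le g(q')+K\omega(\eta),
\]
where $\omega(\eta)=\PP^{q'}(T_{p'}<T_{q'+\eta})$. This probability depends only on the scale function and tends to zero with $\eta$. The strong Markov property gives $u_r(x',R^*)\le u_r(x',S')+\eta+K\omega(\eta)$. For small $\eta$ it follows that $J(x',R^*)<J(x',R')$, a contradiction.
\end{proof}

\begin{remark}
Theorems \ref{thm:sharp} and \ref{thm:payoff} identify the smooth attitudes that guarantee an optimal equilibrium throughout a class of models. An attitude that violates these conditions may still have one in a particular model. We do not characterize all such pairs, and we do not treat attitudes with flat parts, such as the capped function in \citet[Section 5]{DYZ}.
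\end{remark}

\end{document}
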